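# Evaluation Order as Nondeterminism in the Simply Typed Lambda-Calculus with Memoization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher-order differentiable program may be evaluated in many orders, all giving the same gradient, and an evaluator may reuse the results it has already obtained. In this paper we determine the power of these two freedoms taken together. We measure a memoized reduction by the size of its whole transcript, with equal subterms shared, and prove that choosing the best order amounts to nondeterministic guessing. Every problem in NP compiles into pure simply typed terms with products, in such a way that positive instances have reductions of polynomial cost, even without reducing under abstractions. Consequently, normal forms and gradients can be computed in time polynomial in the best cost if and only if P = NP. With reduction under abstractions, we also construct programs that *all* have polynomial cost, but whose gradients cannot be predicted efficiently if Learning with Errors with polynomial modulus is hard. The results concern memoization, and make no claim about sharing alone.

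## 1 Introduction

Backpropagation computes the gradient of a computational graph at a constant multiple of the cost of evaluating it. Differentiable programming replaces graphs with higher-order programs, and a program has no single cost of evaluation: it has one for each reduction strategy.

Brunel, Mazza and Pagani [2020] extended backpropagation to the simply typed λ-calculus without committing to a strategy. If a program reaches a graph $G$ in $m$ steps, in whatever order, their transformed program reaches the gradient in $O(m+|G|)$ steps. They present two freedoms as the benefits of this approach. The order of evaluation may be adapted to the program, and the work done on a subprogram may be reused. They leave the search for efficient strategies open.

This suggests a basic question. *Can one algorithm compute values and gradients almost as fast as the best combination of evaluation order and reuse?* We allow any polynomial overhead, and the algorithm need not work by rewriting.

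There are reasons to expect a positive answer. The calculus is confluent, so the order cannot affect the result. It is also sequential, and cannot define a disjunction that returns true as soon as either argument does [Plotkin 1977; Berry 1978]. So a strategy that knows where an exhaustive search will succeed seems to have no way of using that knowledge.

We show that it can use it. Write $\operatorname{cost}(t)$ for the least size of a memoized reduction from $t$ to its normal form (Definition 4.1). We prove two results.

1. **The best order simulates nondeterminism** (Theorem 5.4). Each CNF formula compiles into a pure simply typed program whose value tells whether the formula is satisfiable. A satisfying assignment yields a memoized reduction of polynomial cost that never enters an abstraction. It follows that the question has a positive answer exactly when P = NP (Corollary 5.6).

2. **The best order can be a secret key** (Theorem 6.5). One can sample a pure simply typed program together with a memoized reduction of polynomial cost, this time entering abstractions. Its gradient is one of two vectors. Assuming Learning with Errors (LWE) with polynomial modulus, no efficient algorithm given only the program can tell which, except with negligible advantage.

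Our cost charges for every intermediate term, and a reduction can be replayed in time polynomial in its cost. The whole difficulty therefore lies in the choice of order. Our programs contain no arithmetic, so the difficulty is also independent of how derivatives of primitives are accumulated.

**Related work.** Several fixed strategies can be implemented with polynomial overhead. These include leftmost-outermost reduction [Accattoli and Dal Lago 2016], strong call-by-value [Accattoli et al. 2021], and first-order call-by-value with memoization [Avanzini and Dal Lago 2018]. For weak reduction with sharing but without memoization, call-by-need is optimal [Balabonski 2013]. Relative to call-by-value, higher-order gradients can be computed with constant overhead [Krawiec et al. 2022; Smeding and Vákár 2023].

Two classical negative results differ from ours. There is no computable strategy that always follows a shortest reduction [Barendregt 1984, Sect. 13.5], but this does not prevent computing the *result* with polynomial overhead. Lévy's parallel steps cannot be implemented with elementary overhead [Asperti and Mairson 2001], but that measure does not charge for the work inside a step. Asperti [2017, Sect. 5] observes that memoization can beat Lévy-optimal sharing, and that it is unclear how far arguments should be evaluated before consulting the table. We show that this decision is as hard as NP.

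We borrow several tools. Representing functions by tries is standard [Hinze 2000], and maximally shared tries are the decision diagrams of Bryant [1986]. Our two results parallel the hardness of proof search [Atserias and Müller 2020] and the cryptographic hardness of separating statements with short proofs [Krajíček and Pudlák 1998; Arteche et al. 2024]. The use of games with certifiable winning strategies also comes from proof complexity [Beckmann et al. 2014]. Those results concern logical proof systems, in which a proof may introduce formulas of its own choosing. A reduction can only run the given program forwards.

**Contents of the paper.** Sect. 2 recalls how memoization interacts with evaluation order, and Sect. 3 explains our construction informally. Sect. 4 defines memoized reduction. Sect. 5 proves the first result and Sect. 6 the second. Sect. 7 discusses their scope.

## 2 A Short Tour of Sharing and Memoization

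*Sharing* lets one step act on several copies of a subterm that are present at the same time. *Memoization* [Michie 1968] also covers copies that appear later. Consider
$$g_0=\lambda a.a,\qquad g_{k+1}=\lambda a.\,g_k(g_k\,a).$$
To evaluate $g_{k+1}x$, we may first reduce the inner call $g_kx$ to $x$. The outer call then becomes $g_kx$, whose result is already known. So $g_kx$ is evaluated with $O(k)$ distinct calls. The second copy exists only after the first has been evaluated, so sharing alone does not give this evaluation.

The order matters here. Unfolding the outer call first produces $g_k(g_kx)$, then calls with ever different unevaluated arguments. Eager evaluation makes equal arguments recognizable. On the other hand, lazy evaluation avoids arguments that will be discarded. A free strategy may choose between the two at each call.

## 3 Our Approach: A Disjunction That Is Parallel in Cost

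View a test as a program $A(a,f)$ that returns $a$ on success and the fallback $f$ on failure. The disjunction of two tests is
$$A\bigl(a,\;B(a,f)\bigr).$$
If we know that $A$ succeeds, we evaluate it lazily and $B$ is discarded. If we know that $B$ succeeds, we evaluate it first and are left with $A(a,a)$. This equals $a$ whatever the outcome of the test, but no reduction rule says so. We still have to run $A$.

We therefore write tests so that *running $A(a,a)$ is cheap, however hard the test is*. A test on bit strings builds the complete binary tree of its answers, with $a$ or $f$ at each leaf. It does so only by rearranging trees, and never inspects a leaf. Such a program has two cheap uses.

- A single leaf can be computed lazily, by following one branch.
- When $a=f$, the whole tree can be computed eagerly. Every intermediate tree is constant, so there are only polynomially many distinct calls.

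Both properties survive disjunction, if it is written with the diagonal of a tree of trees. We can then nest disjunctions to depth $n$ and search through $2^n$ strings. At each level the strategy follows one half, and disposes of the other by discarding it or by making its tree constant. Its $n$ choices spell out the witness.

## 4 Memoized Reduction

**Terms and types.** We use
$$t,u::=x\mid\lambda x.t\mid tu\mid\langle t,u\rangle\mid\pi_0t\mid\pi_1t,\qquad A,B::=\mathsf R\mid A\times B\mid A\to B.$$
Typing is standard, and terms carry no annotations. The order of $\mathsf R$ is 0, that of a product is the maximum of the orders, and $\operatorname{ord}(A\to B)=\max(\operatorname{ord}A+1,\operatorname{ord}B)$. The order of a typed term is the largest order of a type of one of its subterms. All types we use have polynomial size when equal subexpressions are shared.

A *program* is a term of type $\mathsf R$ whose inputs are free variables of type $\mathsf R$. Numerals and first-order function symbols may be added as inert constants. A program without them is *pure*. The normal form of a pure program is one of its inputs, so its gradient is a unit vector.

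We write $|t|$ for the length of $t$, and $\|t\|$ for its *shared size*, the number of its distinct subterms.

**Definition 4.1.** A *derivation* is a list of *facts* $t\Rightarrow u$. Each fact is an axiom or follows from earlier facts. The axioms are
$$t\Rightarrow t,\qquad(\lambda x.t)u\Rightarrow t\{u/x\},\qquad\pi_b\langle t_0,t_1\rangle\Rightarrow t_b,\qquad\lambda x.t\Rightarrow\lambda x'.t\{x'/x\},$$
where the substitution of $u$ captures no variable and $x'$ is fresh. The rules are transitivity and congruence for each term constructor. A derivation is *weak* if it does not use congruence for $\lambda$.

The *cost* of a derivation is the sum of $\|t\|+\|u\|$ over its facts. We write $\operatorname{cost}(t)$ for the least cost of deriving $t\Rightarrow u$ with $u$ normal, and $\operatorname{wcost}(t)$ for the same minimum over weak derivations.

These are the usual rules for many-step reduction. Memoization is just the permission to use a fact more than once. There is no symmetry rule, and no rule for instantiating a fact.

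**Proposition 4.2.** *If $t\Rightarrow u$ is derivable, then $t$ reduces to $u$. Derivations can be checked in time polynomial in their cost.*

*Proof.* The first claim is an induction on the list. For the second, store all terms in one maximally shared graph, so that equality of terms is equality of nodes. Free variables, the capture condition and the result of a substitution are each computed in one pass over the graph. ∎

**Lemma 4.3 (Replacement).** *Suppose $u\Rightarrow u'$ has been derived. Let $t'$ be obtained from $t$ by replacing one occurrence of $u$, or all of them, with $u'$. Then $t\Rightarrow t'$ follows with $O(\|t\|)$ more facts, each of shared size $O(\|t\|+\|u'\|)$. The same holds for weak derivations and occurrences outside abstractions.*

*Proof.* For one occurrence, apply congruence along its path, which has at most $\|t\|$ nodes. For all occurrences, apply congruence once to each distinct subterm. ∎

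**Conventions.** Below, a fact is *cheap* if it can be added, given the facts already derived, at a cost polynomial in the numerical parameters and in the shared sizes of the terms in the statement. We use Lemma 4.3 silently. We also leave implicit the renaming steps of Sect. 6, of which there are polynomially many. Sect. 5 needs none. The inputs $x_0,x_1$ are never bound.

We present a program as a list of definitions $d_1=u_1,\dots,d_N=u_N$ followed by a body. The only free variables of $u_i$ are earlier names. This stands for
$$\bigl(\lambda d_1.\cdots(\lambda d_N.\,\text{body})\,u_N\cdots\bigr)\,u_1 .$$
A definition needed at several types is repeated once per type. There will be polynomially many such instances. Then $N$ weak steps replace all names with closed terms, and the shared size stays below the length of the program. We always perform these steps first, and identify each name with its closed term.

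## 5 Guessing by Evaluation Order

In this section, the parameters $a,c,f,h,u,v,\tau$ in statements range over terms with no free variables other than $x_0,x_1$. All derivations are weak.

### 5.1 Tables

Let $T_0=\mathsf R$ and $T_{k+1}=T_k\times T_k$. For a word $w=w_1\dots w_k$ of bits, put
$$\tau[w]=\pi_{w_k}(\cdots(\pi_{w_1}\tau)).$$
The *constant trees* are $u^{(0)}=u$ and $u^{(k+1)}=\langle u^{(k)},u^{(k)}\rangle$. Note that $\|u^{(k)}\|=\|u\|+k$ and $(u^{(j)})^{(k)}=u^{(j+k)}$. With $p_b=\lambda\tau.\pi_b\tau$, define

$$\begin{aligned}
\mathsf{const}_0&=\lambda a.a, &\mathsf{const}_{k+1}&=\lambda a.\langle\mathsf{const}_k\,a,\ \mathsf{const}_k\,a\rangle,\\
\mathsf{map}_0&=\lambda h\tau.h\tau, &\mathsf{map}_{k+1}&=\lambda h\tau.\langle\mathsf{map}_k\,h\,(\pi_0\tau),\ \mathsf{map}_k\,h\,(\pi_1\tau)\rangle,\\
\mathsf{diag}_0&=\lambda\tau.\tau, &\mathsf{diag}_{k+1}&=\lambda\tau.\langle\mathsf{diag}_k(\mathsf{map}_k\,p_0\,(\pi_0\tau)),\ \mathsf{diag}_k(\mathsf{map}_k\,p_1\,(\pi_1\tau))\rangle,
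\end{aligned}$$

$$\mathsf{bind}_k=\lambda\tau h.\,\mathsf{diag}_k(\mathsf{map}_k\,h\,\tau),\qquad
\mathsf{var}^k_i=\lambda c_0c_1.\,\mathsf{const}_{i-1}\langle\mathsf{const}_{k-i}\,c_0,\ \mathsf{const}_{k-i}\,c_1\rangle .$$

Here $\mathsf{diag}_k:T_{2k}\to T_k$ and $\mathsf{bind}_k:T_k\to(\mathsf R\to T_k)\to T_k$. The latter is the bind of the reader monad, written on tries.

Induction on $k$ gives the cheap fact $\mathsf{const}_k\,u\Rightarrow u^{(k)}$. Hence the following are cheap:
$$\mathsf{var}^k_i\,u_0\,u_1\Rightarrow\langle u_0^{(k-i)},u_1^{(k-i)}\rangle^{(i-1)},\qquad
\mathsf{var}^k_i\,u\,u\Rightarrow u^{(k)},\qquad
(\mathsf{var}^k_i\,u_0\,u_1)[w]\Rightarrow u_{w_i}.\tag{1}$$

**Lemma 5.1.**

1. *(Lazy use.) For $|w|=k$, the fact $(\mathsf{bind}_k\,\tau\,h)[w]\Rightarrow(h\,(\tau[w]))[w]$ is cheap.*
2. *(Eager use.) Given $\tau\Rightarrow u^{(k)}$ and $hu\Rightarrow v^{(k)}$, the fact $\mathsf{bind}_k\,\tau\,h\Rightarrow v^{(k)}$ is cheap.*

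*Proof.* (1) Unfolding and projecting gives $(\mathsf{map}_{k+1}h\,\tau)[bw]\Rightarrow(\mathsf{map}_kh\,(\pi_b\tau))[w]$. So $(\mathsf{map}_kh\,\tau)[w]\Rightarrow h(\tau[w])$ in $O(k)$ steps. Next, $(\mathsf{diag}_k\tau)[w]\Rightarrow\tau[w][w]$ in $O(k^2)$ steps, by induction:
$$(\mathsf{diag}_{k+1}\tau)[bw]\Rightarrow(\mathsf{diag}_k(\mathsf{map}_kp_b(\pi_b\tau)))[w]\Rightarrow(\mathsf{map}_kp_b(\pi_b\tau))[w][w]\Rightarrow\tau[bw][bw].$$
The argument grows by a constant number of nodes at each level. Combining the two reductions proves the claim.

(2) Suppose $hu\Rightarrow v'$ has been derived. We derive $\mathsf{map}_jh\,u^{(j)}\Rightarrow v'^{(j)}$ for $j=0,1,\dots$ in turn. Indeed, $\mathsf{map}_{j+1}h\,u^{(j+1)}$ reduces in a bounded number of steps to a pair of copies of $\mathsf{map}_jh\,u^{(j)}$, and the previous fact applies to both. In particular, $\mathsf{map}_kh\,\tau\Rightarrow v^{(2k)}$.

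Applied to $p_b\,v^{(j+1)}\Rightarrow v^{(j)}$, the same argument gives $\mathsf{map}_jp_b\,v^{(2j+1)}\Rightarrow v^{(2j)}$. So $\mathsf{diag}_{j+1}v^{(2j+2)}$ reduces to a pair of copies of $\mathsf{diag}_jv^{(2j)}$. We thus derive $\mathsf{diag}_jv^{(2j)}\Rightarrow v^{(j)}$ for $j=0,\dots,k$ in turn. ∎

A *branching program* is a rooted acyclic graph with an accepting sink and a rejecting sink. Each other node $\nu$ reads one input bit and has successors $\nu_0,\nu_1$. For a program on $n$ bits, define terms of type $\mathsf R\to\mathsf R\to T_n$ by
$$Q_{\rm acc}=\lambda af.\,\mathsf{const}_n\,a,\qquad Q_{\rm rej}=\lambda af.\,\mathsf{const}_n\,f,$$
$$Q_\nu=\lambda af.\ \mathsf{bind}_n\,(Q_{\nu_0}af)\,\bigl(\lambda c_0.\ \mathsf{bind}_n\,(Q_{\nu_1}af)\,(\lambda c_1.\,\mathsf{var}^n_i\,c_0\,c_1)\bigr)\quad\text{if $\nu$ reads bit $i$.}$$

**Lemma 5.2.** *The fact $Q_\nu\,c\,c\Rightarrow c^{(n)}$ is cheap. So is $(Q_\nu\,a\,f)[w]\Rightarrow a$ if $w$ is accepted from $\nu$, and $(Q_\nu\,a\,f)[w]\Rightarrow f$ otherwise.*

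*Proof.* Derive the first fact once per node, starting from the sinks. Each inner node takes (1) and two eager uses of $\mathsf{bind}$.

For the second, put $u_b=(Q_{\nu_b}af)[w]$. Two lazy uses and (1) give
$$(Q_\nu af)[w]\Rightarrow(\mathsf{var}^n_i\,u_0\,u_1)[w]\Rightarrow u_{w_i}.$$
Repeat this along the path of $w$ until a sink is reached. ∎

### 5.2 Exhaustive search

Given a closed term $L:\mathsf R\to\mathsf R\to T_n$, define $E_k:\mathsf R\to\mathsf R\to T_k$ by $E_n=L$ and
$$E_k=\lambda af.\ \mathsf{bind}_k\,\bigl(\pi_1(E_{k+1}\,a\,f)\bigr)\,\bigl(\lambda c.\,\pi_0(E_{k+1}\,a\,c)\bigr).$$
Let $\mathsf{search}(L)$ be the program $E_0\,x_1\,x_0$. By the lazy use of $\mathsf{bind}$, the following is cheap for $|w|=k<n$:
$$(E_k\,a\,f)[w]\ \Rightarrow\ \Bigl(E_{k+1}\ a\ \bigl((E_{k+1}\,a\,f)[1w]\bigr)\Bigr)[0w].\tag{2}$$
This is the disjunction of Sect. 3.

**Lemma 5.3.**

1. *Given $L\,a\,c\Rightarrow c^{(n)}$, all the facts $E_k\,a\,c\Rightarrow c^{(k)}$ are cheap.*
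2. *Suppose that $L\,x_1x_1\Rightarrow x_1^{(n)}$ is cheap, and that for some word $y$ the fact $(L\,x_1f)[y]\Rightarrow x_1$ is cheap for every $f$. Then $\mathsf{search}(L)\Rightarrow x_1$ is cheap.*

*Proof.* (1) Proceed downwards from $k=n$. The fact for $k+1$ yields both
$$\pi_1(E_{k+1}\,a\,c)\Rightarrow c^{(k)}\qquad\text{and}\qquad(\lambda c'.\pi_0(E_{k+1}\,a\,c'))\,c\Rightarrow c^{(k)}.$$
These are the premises of the eager use of $\mathsf{bind}_k$. The fact for $k+1$ is used twice but derived once.

(2) First derive $E_k\,x_1x_1\Rightarrow x_1^{(k)}$ for all $k$, by part 1. Let $w$ be the suffix of $y$ of length $k$. We show $(E_k\,x_1f)[w]\Rightarrow x_1$ for every $f$, by downward induction on $k$. The case $k=n$ is the hypothesis. For $k<n$, apply (2) and put $f'=(E_{k+1}\,x_1f)[1w]$.

- If $0w$ is a suffix of $y$, apply the induction hypothesis with fallback $f'$, which is left unevaluated.
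- If $1w$ is a suffix of $y$, the induction hypothesis gives $f'\Rightarrow x_1$. What remains is $(E_{k+1}\,x_1x_1)[0w]\Rightarrow x_1^{(k+1)}[0w]\Rightarrow x_1$.

Either case invokes the induction hypothesis once. Apart from the fixed definitions, the fallback gains $O(n)$ nodes per level. The total cost is therefore polynomial. The case $k=0$, $f=x_0$ is the claim. ∎

**Theorem 5.4.** *There are a polynomial $p$ and a polynomial-time map from CNF formulas $\varphi$ to pure programs $t_\varphi$ of order at most 3, with inputs $x_0,x_1$, such that:*

1. *if $\varphi$ is satisfiable, then $t_\varphi$ has normal form $x_1$ and $\operatorname{wcost}(t_\varphi)\le p(|\varphi|)$;*
2. *otherwise, $t_\varphi$ has normal form $x_0$.*

*Proof.* The formula has a branching program with one inner node per literal occurrence, which checks the clauses in sequence. Let $L$ be the term $Q_\nu$ of its root and let $t_\varphi=\mathsf{search}(L)$. There are polynomially many definitions, and their types have order at most 2. Binding them gives order at most 3.

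If $y$ satisfies $\varphi$, Lemma 5.2 supplies the hypotheses of Lemma 5.3(2). If $\varphi$ is unsatisfiable, then $(L\,x_1f)[w]$ reduces to $f$ for all $w$ and $f$. By (2) and downward induction, so does $(E_k\,x_1f)[w]$. Hence $t_\varphi$ reduces to $x_0$. ∎

**Corollary 5.5.** *A language $X$ is in NP if and only if there are a polynomial $p$ and a polynomial-time map $w\mapsto t_w$ into pure programs such that $t_w\Rightarrow x_1$ has a derivation of cost at most $p(|w|)$ for $w\in X$, and $t_w$ has normal form $x_0$ for $w\notin X$.*

*Proof.* For one direction, compose a reduction from $X$ to SAT with Theorem 5.4. For the other, guess and check a derivation of $t_w\Rightarrow x_1$. By Proposition 4.2 and confluence, none exists when $w\notin X$. ∎

**Corollary 5.6.** *The following are equivalent.*

1. *P = NP.*
2. *Some algorithm computes the normal form of every normalizing term $t$, as a shared graph, in time polynomial in $|t|+\operatorname{cost}(t)$.*
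3. *Some algorithm computes the gradient of every pure program $t$ of order at most 3 in time polynomial in $|t|+\operatorname{wcost}(t)$.*

*Proof.* (1 ⇒ 2) Finding a derivation from $t$ to a normal form with cost at most $c$, for $c$ in unary, is an NP search problem. Solve it for $c=1,2,4,\dots$ until it succeeds.

(2 ⇒ 3) The normal form is a variable, which determines the gradient, and $\operatorname{cost}\le\operatorname{wcost}$.

(3 ⇒ 1) Run the algorithm on $t_\varphi$ for the time it is allowed when $\operatorname{wcost}(t_\varphi)\le p(|\varphi|)$. Accept if it stops and reports derivative 1 with respect to $x_1$. By Theorem 5.4, this decides SAT. ∎

For a program with arithmetic primitives, the graph in item 2 is a computational graph. So if P = NP, ordinary backpropagation gives the gradients of all programs with polynomially many operations in $|t|+\operatorname{cost}(t)$.

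**Corollary 5.7.** *For some polynomial $p$, it is NP-hard to distinguish untyped terms with $\operatorname{wcost}(t)\le p(|t|)$ from terms with no normal form.*

*Proof.* In $t_\varphi$, replace $x_0$ with $\Omega=(\lambda x.xx)(\lambda x.xx)$. The proof of Lemma 5.3(2) works for any fallback. In the unsatisfiable case, the term reduces to $\Omega$. ∎

## 6 An Application: Encrypted Gradients

Corollary 5.6 concerns algorithms that are correct on all programs. It leaves open the possibility of an algorithm that is right whenever a short reduction exists, and arbitrary otherwise. Under that promise both answers have short certificates, so a reduction from SAT would imply NP = coNP. We prove cryptographic hardness instead.

We need a program with a short reduction for *either* outcome. It will evaluate $\exists y\,\forall z\;g(y,z)$ for a Boolean matrix $g$ that has a row of ones or a column of zeros. The strategy fixes the row or the column, and treats the other index as a table. This requires tables in which either index can be fixed first, and for that we reduce under abstractions.

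### 6.1 Selectors

Let $S_k=T_k\to\mathsf R$. A word $w$ of length $k$ is represented by the *selector* $\widehat w=\lambda\tau.\tau[w]$ of type $S_k$. For $s:S_k$ and a bit $b$, put $s^b=\lambda\tau.s(\pi_b\tau)$, so that $\widehat w^{\,b}\Rightarrow\widehat{bw}$. With $\varepsilon$ the empty word, define $\mathsf{tab}_k:(S_k\to\mathsf R)\to T_k$ by
$$\mathsf{tab}_0=\lambda h.h\,\widehat\varepsilon,\qquad
\mathsf{tab}_{k+1}=\lambda h.\langle\mathsf{tab}_k(\lambda s.h\,s^0),\ \mathsf{tab}_k(\lambda s.h\,s^1)\rangle .$$
We abbreviate
$$[s'\leftarrow s]\,M\;=\;s\,\bigl(\mathsf{tab}_k(\lambda s'.M)\bigr),$$
where $k$ is given by the type of $s$. This binds $s'$ to the value of $s$, by way of a table.

A *tree of depth* 0 is any term, and a tree of depth $k+1$ is a pair of trees of depth $k$. A term $M$ is *guarded* in $s':S_k$ if every free occurrence of $s'$ heads a subterm $s'D$ with $D$ a tree of depth $k$. We call such subterms *guards*. They may be nested.

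For $|w|\le k$, let $M/w$ be obtained by replacing the tree of every guard with its subtree at $w$. For $|w|=k$, let $M_w$ be obtained by replacing every guard with its leaf at $w$. Both operations act at all nesting depths. The *breadth* of $M$ is the largest number of distinct terms $M/w$ for words $w$ of one length.

**Lemma 6.1.**

1. *The facts $(\mathsf{tab}_k(\lambda s'.M))[w]\Rightarrow M\{\widehat w/s'\}$ and $[s'\leftarrow\widehat w]M\Rightarrow M\{\widehat w/s'\}$ are cheap.*
2. *Let $M$ be guarded in $s'$, and let $D$ be the tree with leaves $M_w$. Then $\mathsf{tab}_k(\lambda s'.M)\Rightarrow D$ and $[s'\leftarrow s]M\Rightarrow s\,D$ are cheap, with the breadth of $M$ counted as a parameter.*

*Proof.* (1) We have $(\mathsf{tab}_k\,h)[w]\Rightarrow h\,\widehat w$ by induction, since
$$(\mathsf{tab}_{k+1}h)[bw]\Rightarrow(\mathsf{tab}_k(\lambda s.h\,s^b))[w]\Rightarrow h\,\widehat w^{\,b}\Rightarrow h\,\widehat{bw}.$$
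Both claims follow.

(2) For $j=0,\dots,k$, and for each distinct $N=M/w$ with $|w|=k-j$, we derive that $\mathsf{tab}_j(\lambda s'.N)$ reduces to the subtree of $D$ at $w$. That subtree depends only on $N$ and $j$.

For $j=0$, the term unfolds to $N\{\widehat\varepsilon/s'\}$. Reducing each $\widehat\varepsilon\,D'$ to $D'$ gives $M_w$.

For $j>0$, it unfolds to the pair of the terms $\mathsf{tab}_{j-1}(\lambda s'.N\{s'^{\,b}/s'\})$, for $b=0,1$. Reducing each $s'^{\,b}\langle D_0,D_1\rangle$ to $s'D_b$ turns the body into $M/wb$, so an earlier fact applies.

In both cases the guards are reduced from the inside out, with a bounded number of facts for each distinct subterm of $N$. Finally, $\|N\|=O(\|M\|)$, and the number of distinct subtrees of $D$ at each level is at most the breadth. ∎

If the trees of all guards are constant, the breadth is 1. Part 2 then gives $[s'\leftarrow s]M\Rightarrow s\,(M'^{(k)})$, where $M'$ is $M$ with each guard replaced by its leaf. We call this *flattening* $s'$. It includes the case where $s'$ does not occur in $M$.

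### 6.2 Matrices with a constant row or column

Let $\Pi$ be a branching program reading $y\in\{0,1\}^n$ and $z\in\{0,1\}^\ell$. Write $g_\nu(y,z)$ for the function computed from node $\nu$, and $g$ for the function computed from the root. We say that $\Pi$ has *width* $\omega$ if the following holds for every node $\nu$ and every $j$. Once either of $y,z$ is fixed, fixing the first $j$ bits of the other in all possible ways leaves at most $\omega$ distinct subfunctions of $g_\nu$. From now on, $\omega$ is one of our numerical parameters.

We use variables $s,s',s''$ for selectors of $y$, and $r,r',r''$ for selectors of $z$. The parameters $a,c,f$ in statements contain none of these free. Define
$$P_\nu=\lambda a\,f\,s\,r.\ [s'\leftarrow s]\,[r'\leftarrow r]\,H_\nu .$$
Here $H_{\rm acc}=a$ and $H_{\rm rej}=f$. For an inner node, put $u_b=P_{\nu_b}\,a\,f\,s'\,r'$ and
$$H_\nu=\begin{cases}s'\,(\mathsf{var}^n_i\,u_0\,u_1)&\text{if $\nu$ reads }y_i,\\ r'\,(\mathsf{var}^\ell_j\,u_0\,u_1)&\text{if $\nu$ reads }z_j.\end{cases}$$
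For $s:S_n$ and $r:S_k$, let $K_{s,r}(c)=s\,\bigl((r\,c^{(k)})^{(n)}\bigr)$. This is the constant matrix with entry $c$.

**Lemma 6.2.** *For all $y$ and $z$, the following facts are cheap:*

1. *$P_\nu\,c\,c\Rightarrow\lambda s\,r.\,K_{s,r}(c)$;*
2. *$P_\nu\,a\,f\,\widehat y\Rightarrow\lambda r.\,r\,D_\nu$, where $D_\nu$ is the tree of $g_\nu(y,\cdot)$;*
3. *$P_\nu\,a\,f\,s\,\widehat z\Rightarrow s\,D'_\nu$, where $s$ is a variable and $D'_\nu$ is the tree of $g_\nu(\cdot,z)$.*

*The trees have leaf $a$ for the value 1, and leaf $f$ for the value 0.*

*Proof.* In each case we derive one fact per node, starting from the sinks.

(1) For a sink, $H_\nu$ is $c$. For an inner node, both $u_b$ reduce to $K=K_{s',r'}(c)$. By (1) of Sect. 5.1, $H_\nu$ reduces to $s'K^{(n)}$ or $r'K^{(\ell)}$. All guards have constant trees. Flattening $r'$ and then $s'$ gives $K_{s,r}(c)$.

(2) Lemma 6.1(1) replaces $s'$ with $\widehat y$. For a sink, flatten $r'$. For an inner node, the earlier facts give $u_b\Rightarrow r'D_{\nu_b}$. If $\nu$ reads $y_i$, then $H_\nu$ reduces to $r'D_{\nu_{y_i}}$, which has breadth at most $\omega$. If $\nu$ reads $z_j$, then $H_\nu$ reduces to
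$$r'\,\bigl\langle(r'D_{\nu_0})^{(\ell-j)},\ (r'D_{\nu_1})^{(\ell-j)}\bigr\rangle^{(j-1)}.$$
The restriction of this term to $w$ is determined by the subtrees of $D_{\nu_0}$ and $D_{\nu_1}$ at $w$, and by the bit $w_j$ if there is one. So its breadth is at most $2\omega^2$. In both cases Lemma 6.1(2) gives $r\,D_\nu$.

(3) Under the binder of $s'$, Lemma 6.1(1) replaces $r'$ with $\widehat z$. The rest is symmetric to part 2. We derive the facts with the variable $s$ named $s'$, which is how they occur in the predecessors of each node. The last node may use any name. ∎

We now quantify over $z$. Define $F_k:\mathsf R\to\mathsf R\to S_n\to S_k\to\mathsf R$. The term $F_\ell$ is $P_\nu$ for the root $\nu$, and
$$F_k=\lambda a\,f\,s\,r.\ [s'\leftarrow s]\,[r'\leftarrow r]\,[s''\leftarrow s']\,[r''\leftarrow r']\ (G\,N),$$
where
$$G=\lambda c.\,F_{k+1}\,c\,f\,s'\,r'^{\,0},\qquad N=F_{k+1}\,a\,f\,s''\,r''^{\,1}.$$

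**Lemma 6.3.** *The following facts are cheap:*

1. *$F_k\,c\,c\Rightarrow\lambda s\,r.\,K_{s,r}(c)$;*
2. *$F_k\,a\,f\,\widehat y\Rightarrow\lambda r.\,r\,a^{(k)}$, if $g(y,\cdot)$ is constantly 1;*
3. *$F_k\,a\,x_0\,s\,\widehat w\Rightarrow s\,x_0^{(n)}$, if $g(\cdot,z)$ is constantly 0, $w$ is the suffix of $z$ of length $k$, and $a$ and $s$ are variables.*

*Proof.* We use downward induction on $k$. The case $k=\ell$ is Lemma 6.2.

(1) The fact for $k+1$ gives $N\Rightarrow K_{s'',r''}(c)$. Flattening $r''$ and $s''$ turns the term under the first two binders into $K_{s',r'}(G\,c)$. The same fact, reused, gives $G\,c\Rightarrow K_{s',r'}(c)$. Flattening $r'$ and $s'$ gives $K_{s,r}(c)$.

(2) Lemma 6.1(1) replaces $s'$ and $s''$ with $\widehat y$. The fact for $k+1$ gives $N\Rightarrow r''a^{(k)}$, and flattening $r''$ leaves $r'\bigl((G\,a)^{(k)}\bigr)$. The same fact, reused, gives $G\,a\Rightarrow r'a^{(k)}$. Flattening $r'$ gives $r\,a^{(k)}$.

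(3) First derive all the facts of part 1 for $c=x_0$. Lemma 6.1(1) replaces $r'$ and $r''$ with $\widehat w$, leaving
$$[s'\leftarrow s]\,[s''\leftarrow s']\ \Bigl(\bigl(\lambda c.\,F_{k+1}\,c\,x_0\,s'\,\widehat{0w}\bigr)\ \bigl(F_{k+1}\,a\,x_0\,s''\,\widehat{1w}\bigr)\Bigr).$$

- If $0w$ is a suffix of $z$, apply the induction hypothesis under $\lambda c$. The body becomes $s'x_0^{(n)}$, and a β-step discards the argument. Then flatten $s''$.
- If $1w$ is a suffix of $z$, the induction hypothesis turns the argument into $s''x_0^{(n)}$. Flatten $s''$. The resulting leaf reduces to $F_{k+1}\,x_0\,x_0\,s'\,\widehat{0w}$, and then to $s'x_0^{(n)}$ by part 1.

Both cases reach $[s'\leftarrow s]\ s'\bigl((s'x_0^{(n)})^{(n)}\bigr)$. Flattening $s'$ gives $s\,x_0^{(n)}$. Each case invokes the induction hypothesis once, on variables, so the total cost is polynomial. ∎

Now put
$$U=\lambda a\,f.\ \mathsf{tab}_n(\lambda s.\,F_0\,a\,f\,s\,\widehat\varepsilon),\qquad t_\Pi=\mathsf{search}(U).$$
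This is a pure program of order at most 4, computable from $\Pi$ in polynomial time.

**Proposition 6.4.** *If $g$ has a row of ones, then $t_\Pi\Rightarrow x_1$. If it has a column of zeros, then $t_\Pi\Rightarrow x_0$. Given that row or column, a derivation can be constructed with time and cost polynomial in $n$, $\ell$, $\omega$ and the size of $\Pi$.*

*Proof.* Lemmas 6.3(1) and 6.1(2) give $U\,x_1x_1\Rightarrow x_1^{(n)}$. If row $y$ consists of ones, then for every $f$, Lemmas 6.1(1) and 6.3(2) give
$$(U\,x_1f)[y]\Rightarrow F_0\,x_1\,f\,\widehat y\,\widehat\varepsilon\Rightarrow\widehat\varepsilon\,x_1\Rightarrow x_1 .$$
So Lemma 5.3(2) applies. Its proof does not need the hypotheses to be derived weakly.

If a column consists of zeros, Lemmas 6.3(3) and 6.1(2) give $U\,x_1x_0\Rightarrow x_0^{(n)}$. Then Lemma 5.3(1) gives $E_0\,x_1x_0\Rightarrow x_0$. All these derivations have been described explicitly. ∎

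### 6.3 A ciphertext as a matrix

We use the following form of the LWE assumption, with security parameter $d$. There are an efficiently computable prime $q$ and integer $\ell\ge2(d+1)\log_2q$, both polynomially bounded in $d$, and an efficiently samplable distribution $\chi$ on integers of absolute value at most $q/(8\ell)$, with this property. For uniform $\mathbf A\in\mathbb Z_q^{d\times\ell}$ and $\mathbf k\in\mathbb Z_q^d$, and for $\mathbf e\sim\chi^\ell$, the pair
$$(\mathbf A,\ \mathbf b),\qquad\mathbf b=\mathbf A^{\top}\mathbf k+\mathbf e,$$
is computationally indistinguishable from a uniform pair. We may assume $q>4$.

In the cryptosystem of Regev [2009], a bit $\mu$ is encrypted by choosing $z^*\in\{0,1\}^\ell$ uniformly and computing
$$\mathbf u=\mathbf Az^*,\qquad v=\mathbf b\cdot z^*+\mu\lfloor q/2\rfloor .$$
Its security theorem states that, under the assumption, no probabilistic polynomial-time algorithm given $(\mathbf A,\mathbf b,\mathbf u,v)$ guesses a uniform $\mu$ with non-negligible advantage.

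**Theorem 6.5.** *Assume LWE as above. There is a probabilistic polynomial-time algorithm that, given $1^d$ and a bit $\mu$, outputs a pure program $t$ of order at most 4 and a derivation of $t\Rightarrow x_\mu$ of cost polynomial in $d$, with the following property. For uniform $\mu$, every probabilistic polynomial-time algorithm given only $t$ outputs the gradient of $t$ with probability at most $1/2$ plus a negligible function of $d$.*

*Proof.* Generate a key and an encryption of $\mu$. Let $n=d\lceil\log_2q\rceil$. For $y\in\{0,1\}^n$, let $\mathbf k(y)\in\mathbb Z_q^d$ be the vector that $y$ spells in binary. It is linear in $y$, and $\mathbf k(y^*)=\mathbf k$ for some $y^*$. Define, modulo $q$,
$$\Phi(y,z)=v-\mathbf k(y)\cdot\mathbf u-\mathbf b\cdot z+\mathbf k(y)\cdot\mathbf Az .$$
Let $g(y,z)=1$ exactly when the residue of $\Phi(y,z)$ lies in $(q/4,3q/4)$. Substitution gives
$$\Phi(y,z^*)=\mu\lfloor q/2\rfloor,\qquad\Phi(y^*,z)=\mu\lfloor q/2\rfloor+\mathbf e\cdot(z^*-z).$$
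The last summand has absolute value at most $q/8$. So column $z^*$ consists of zeros if $\mu=0$, and row $y^*$ consists of ones if $\mu=1$.

Let $\Pi$ compute $g$ by adding the monomials of $\Phi$ one at a time and remembering the running sum modulo $q$. For a monomial in $y_iz_j$, it reads $y_i$ and then, if that bit is 1, reads $z_j$. It has $O(n\ell q)$ nodes.

Every node computes a predicate of a form that is affine in $y$ and in $z$ separately. Once one block and a prefix of the other are fixed, the remaining function is determined by a single residue, given the fixed block and the prefix length. So $\Pi$ has width $q$.

Output $t=t_\Pi$ and the derivation from Proposition 6.4, using $y^*$ or $z^*$. The program is computed from $(\mathbf A,\mathbf b,\mathbf u,v)$ alone, and its gradient with respect to $(x_0,x_1)$ is $(1-\mu,\mu)$. An algorithm predicting that gradient would break the cryptosystem. ∎

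## 7 Conclusion and Perspectives

**On differentiable programming.** The transformation of Brunel, Mazza and Pagani is the identity on pure terms, up to types, so it preserves the short derivations constructed here. Our results do not conflict with their complexity bound, which is relative to a given reduction and counts no reuse. They show that once reuse is counted, a bound relative to the best order cannot be met by an algorithm unless P = NP.

**On call-by-value rules.** Their calculus substitutes only values, whereas we used ordinary β-reduction. The standard thunk translation [Hatcliff and Danvy 1997] removes this difference when reduction under abstractions is allowed. Wrap every argument and pair component in $\lambda\_$, and apply every projection and every variable other than $x_0,x_1$ to the numeral $0$. A β-axiom or projection axiom then becomes a by-value step followed by replacements of $(\lambda\_.u)\,0$ with $u$. These take a bounded number of facts per distinct subterm. So both constructions keep polynomial cost under by-value rules, although their order rises and the derivations are no longer weak.

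**On other cost measures.** The hardness results hold for any measure that is polynomially bounded by ours, such as the number of distinct redexes contracted. The converse directions in Corollaries 5.5 and 5.6 use the fact that our measure also counts shared sizes.

**On sharing alone.** Lemma 5.3(1) uses a fact twice, and the first use creates the opportunity for the second. Merging equal subterms, as the structural equivalence of Brunel, Mazza and Pagani permits, does not reproduce this step. We do not know whether the best order can be matched efficiently when merging is allowed but past results are forgotten.
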